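\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{booktabs}
\usepackage{dsfont}

\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\sense}{\mathsf{sense}}
\newcommand{\comm}{\mathsf{comm}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Optimal Switching Curves for ISAC Status Updating with Nondecreasing Age Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an integrated sensing and communication (ISAC) base station that spends each slot either sensing a remote source or sending it the latest measurement. Both operations can fail, and each has a cost. A monotone switching curve is known to be optimal for the discounted linear age of information when communication is at least as reliable and at least as costly as sensing. We prove that such a curve is optimal for every nonnegative nondecreasing age penalty $f$, with no ordering of the reliabilities or costs, under both the discounted and the average criterion, provided that some policy has finite cost. We then locate the curve. Suppose that $f$ is unbounded and that $f(i+1)/f(i)$ converges to a limit below the critical growth rate. At large ages, the decision is then governed by the ratio of the penalties at the source and at the base station, and the critical ratio is an explicit constant independent of the action costs. For the linear penalty, the curve agrees with a straight line up to rounding and an exponentially small error. If, in addition, communication costs at least as much as sensing, every threshold lies in an explicit strip of constant width.
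\end{abstract}

\begin{IEEEkeywords}
Age of information, integrated sensing and communication, Markov decision processes, nonlinear age penalties, switching curves.
\end{IEEEkeywords}

\section{Introduction}
A base station with integrated sensing and communication (ISAC) capability can measure the surroundings of a remote agent and report its findings with the same hardware~\cite{liu2022}. If the two functions cannot run in the same slot, each slot forces a choice between improving the stored measurement and delivering it. The quality of these choices is naturally measured by the age of information (AoI) at the agent~\cite{kaul2012, yates2021}. The harm done by stale information, however, is seldom proportional to its age. The error in tracking an unstable process grows exponentially, the error for a stable process saturates, and a safety deadline produces a jump. A structural theory of the choice should cover all these penalties, and should say where the decision changes.

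Our starting point is the model of Soleymani, Assaad, and Baras~\cite{sab}. Let $i$ and $j$ be the ages at the source and at the base station. Their main theorem states that it is optimal to sense when $i\le\tau(j)$ and to communicate otherwise, for some nondecreasing function $\tau$. It concerns the discounted linear penalty, it requires communication to be at least as reliable and at least as costly as sensing, and it leaves the size of $\tau$ open. We remove these restrictions, and we determine the asymptotic position of $\tau$ for a class of penalties that includes powers and subcritical exponentials.

\subsection{Related Work}
Three lines of research bear on our results.

\subsubsection{Timely Sensing and Communication}
The argument of~\cite{sab} relies on a marginal dominance inequality for the value function, which is stated there without proof. That inequality can fail for nonlinear penalties (Section~\ref{sec:numerical}), and we do not use it. Zanni, Assaad, and Soleymani~\cite{zanni} add a joint sensing and communication mode, and obtain two ordered thresholds for the discounted linear penalty. They assume ordered reliabilities, ordered costs, and a bound on the discount factor. We do not treat the joint mode. A finite-horizon covariance version of the two-mode problem is studied in~\cite{sabcontrol}. Conditions (K1) and (K4) below are the age counterparts of the function class used there. In~\cite{sabcontrol}, the class is propagated under ordered reliabilities and an assumed local Lipschitz condition on the value functions. In the age model, we prove invariance of our class with no such hypotheses.

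\subsubsection{Two-Stage Status Updating}
The same dynamics describe a half-duplex relay. Gu \emph{et al.}~\cite{gu} minimise the linear average age in that setting under a constraint on forwarding. Their Theorem~2, which does not order the success probabilities, gives the threshold property and, in our notation, $\tau(j+1)\ge\tau(j)+1$. These two conclusions are therefore due to them for the linear average-cost problem with a nonnegative price on communication. They then analyse a simpler, near-optimal policy with two constant thresholds. Age-optimal scheduling with a relay is also considered in~\cite{song}. Optimal policies with two parameters appear in related models of sampling and retransmission~\cite{gong, banerjee}. To our knowledge, neither the threshold theorem for general penalties nor the position of the optimal curve has been established for the present dynamics.

\subsubsection{Penalties and Methods}
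Nonlinear age penalties and their connection with estimation are discussed in~\cite{sun2019}. Propagating a family of inequalities through value iteration is a classical method in queueing control~\cite{hajek, koole}. We also use the vanishing-discount approach of Sennott~\cite{sennott}, a large-state scaling in the spirit of fluid models~\cite{meyn}, and the one-step look-ahead idea from monotone optimal stopping~\cite{chow}.

\subsection{Contributions and Outline}
Let $f\ge0$ be a nondecreasing penalty, let $\lambda_s,\lambda_c\in(0,1]$ be the success probabilities, and let $\gamma$ be the discount factor, with $\gamma=1$ standing for the average criterion.

Theorem~\ref{thm:threshold} shows that a nondecreasing switching curve is optimal whenever some policy has finite cost. Its proof rests on a cone of supermodular functions that is preserved by the Bellman operator whichever link is more reliable.

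Theorem~\ref{thm:ratio} concerns unbounded penalties with $f(i+1)/f(i)\to\rho$ and $\gamma\rho(1-\min\{\lambda_s,\lambda_c\})<1$. It shows that, as $j\to\infty$, the switch occurs where $f(i)/f(j)$ crosses
\begin{equation}\label{eq:sigma}
\sigma:=1+\frac{\gamma\rho\lambda_s}{1-\gamma\rho(1-\lambda_c)}.
\end{equation}

Theorem~\ref{thm:linear} concerns $f(i)=i$. It gives $\tau(j)=\lfloor\sigma j+\beta+O(\theta^j)\rfloor$ for a constant $\beta$ and an explicit $\theta<1$. When communication costs at least as much as sensing, it also gives explicit bounds valid for every $j$. For the baseline parameters of~\cite{sab}, these leave at most three candidates for each threshold.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:numerical} evaluates them in examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}
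We keep the dynamics of~\cite{sab} and enlarge the class of objectives.

\subsection{System Model}
At each time $k=0,1,\ldots$, the base station chooses $u_k\in\{\sense,\comm\}$. Sensing costs $c_s\ge0$ and, with probability $\lambda_s\in(0,1]$, replaces the stored measurement by a fresh one. Communication costs $c_c\ge0$ and, with probability $\lambda_c\in(0,1]$, delivers the stored measurement to the source. Given the action, the outcome is independent of the past, and the base station observes it. We write
\[
c:=c_c-c_s,\qquad \lambda_{\min}:=\min\{\lambda_s,\lambda_c\}.
\]
Both $c$ and $\lambda_c-\lambda_s$ may have either sign.

\subsection{Freshness Metric}
The state $S_k=(\alpha^s_k,\alpha^b_k)$ consists of the ages at the source and at the base station. It takes values in $\mathcal S:=\{(i,j)\in\mathbb N^2:1\le j\le i\}$. From $(i,j)$, the next state is
\[
\begin{cases}
(i+1,1), & \text{after successful sensing},\\
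(j+1,j+1), & \text{after successful communication},\\
(i+1,j+1), & \text{after a failure}.
\end{cases}
\]
Staleness at the source is charged through a nondecreasing function $f:\mathbb N\to[0,\infty)$.

\subsection{Decision-Making Problem}
The stage cost is
\[
g_k:=f(\alpha^s_k)+c_s\mathds 1\{u_k=\sense\}+c_c\mathds 1\{u_k=\comm\}.
\]
Over all history-dependent policies $\pi$, we minimise one of
\begin{align*}
J_\gamma(\pi)&:=\E^\pi\Big[\sum_{k\ge0}\gamma^kg_k\Big], && 0<\gamma<1,\\
J_1(\pi)&:=\limsup_{n\to\infty}\frac1n\E^\pi\Big[\sum_{k<n}g_k\Big], && \gamma=1.
\end{align*}
A policy is optimal if it minimises the cost from every initial state. The problem is of interest only under the following condition.

\begin{assumption}\label{ass:finite}
Some policy has $J_\gamma(\pi)<\infty$ from $S_0=(1,1)$.
\end{assumption}

This holds for every polynomially bounded $f$, by Lemma~\ref{lem:growth}. The setting of~\cite{sab} is $f(i)=i$, $\gamma<1$, $\lambda_c\ge\lambda_s$, and $c\ge0$.

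\section{Main Results}\label{sec:results}
Fix $\gamma\in(0,1]$, and put $a:=\gamma\lambda_s$ and $b:=\gamma\lambda_c$. We write $x^\pm:=\max\{\pm x,0\}$ and $0^0:=1$. For a sequence $F$, we write $F'(i):=F(i+1)-F(i)$. For $V:\mathcal S\to\mathbb R$, the action values of sensing and communication are
\begin{align*}
Q_s^V(i,j)&:=f(i)+c_s+aV(i+1,1)\\
&\qquad+(\gamma-a)V(i+1,j+1),\\
Q_c^V(i,j)&:=f(i)+c_c+bV(j+1,j+1)\\
&\qquad+(\gamma-b)V(i+1,j+1).
\end{align*}
The Bellman operator is $TV:=\min\{Q_s^V,Q_c^V\}$, and the difference function $\Delta^V:=Q_s^V-Q_c^V$ equals
\begin{align}
\Delta^V(i,j)&=-c+aV(i+1,1)-bV(j+1,j+1)\notag\\
&\qquad+(b-a)V(i+1,j+1).\label{eq:delta}
\end{align}

\subsection{Threshold Structure}
Define the increments
\begin{align*}
D_hV(i,j)&:=V(i+1,j)-V(i,j), && j\le i,\\
D_vV(i,j)&:=V(i,j+1)-V(i,j), && j<i,\\
D_dV(j)&:=V(j+1,j+1)-V(j,j).
\end{align*}
Let $\mathcal K$ be the set of $V:\mathcal S\to\mathbb R$ with the following properties.
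\begin{itemize}
\item[] (K1) $V$ is nondecreasing in each coordinate.
\item[] (K2) $D_hV(i,j)\le D_hV(i,j+1)$ for $j<i$.
\item[] (K3) $(a-b)D_hV(i,j)\le aD_hV(i,1)$ for $j\le i$.
\item[] (K4) $(b-a)D_vV(i,j)\le bD_dV(j)$ for $j<i$.
\end{itemize}
Property (K2) is supermodularity. The set $\mathcal K$ is a convex cone that contains the constants and is closed under finite pointwise limits. It depends on the parameters only through $\lambda_c/\lambda_s$.

\begin{lemma}\label{lem:cone}
If $V\in\mathcal K$, then $\Delta^V$ is nondecreasing in $i$ and nonincreasing in $j$, and $TV\in\mathcal K$.
\end{lemma}

\begin{IEEEproof}
Let $W:=TV$, and omit the superscript $V$.

\noindent\textit{Step 1: Increment bounds and (K1).}
By \eqref{eq:delta},
\begin{align*}
D_h\Delta(i,j)&=aD_hV(i+1,1)-(a-b)D_hV(i+1,j+1),\\
D_v\Delta(i,j)&=(b-a)D_vV(i+1,j+1)-bD_dV(j+1).
\end{align*}
Thus $D_h\Delta\ge0$ by (K3), and $D_v\Delta\le0$ by (K4). An increment of a minimum of two functions lies between the corresponding increments of those functions. Hence
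\begin{equation}\label{eq:sandwich}
D_hQ_c\le D_hW\le D_hQ_s,\qquad D_vW\le D_vQ_c.
\end{equation}
Both $Q_s$ and $Q_c$ satisfy (K1), so $W$ does. Both also have diagonal increment at least $(\gamma-a)D_dV(j+1)$ at $j$. Therefore
\begin{equation}\label{eq:diag}
D_dW(j)\ge(\gamma-a)D_dV(j+1).
\end{equation}

\noindent\textit{Step 2: Property (K2).}
Each of $Q_s$ and $Q_c$ is a nonnegative multiple of a shift of $V$, plus functions of one coordinate. So both are supermodular. For $j<i$, we must show that
\[
\Sigma:=W(i,j)+W(i+1,j+1)\ge W(i+1,j)+W(i,j+1).
\]
If one action attains the minimum at both $(i,j)$ and $(i+1,j+1)$, this follows from supermodularity of its action value. If sensing attains it at $(i,j)$ and communication at $(i+1,j+1)$, then
\begin{align*}
\Sigma&=Q_c(i,j)+Q_c(i+1,j+1)+\Delta(i,j)\\
&\ge Q_c(i+1,j)+Q_c(i,j+1)+\Delta(i,j+1).
\end{align*}
In the remaining case,
\begin{align*}
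\Sigma&=Q_s(i,j)+Q_s(i+1,j+1)-\Delta(i,j)\\
&\ge Q_s(i+1,j)+Q_s(i,j+1)-\Delta(i+1,j).
\end{align*}
Both lower bounds equal $Q_c(i+1,j)+Q_s(i,j+1)$, which is at least $W(i+1,j)+W(i,j+1)$.

\noindent\textit{Step 3: Property (K3).}
If $a\le b$, this follows from (K1). Let $a>b$, and put $x:=D_hV(i+1,1)$ and $y:=D_hV(i+1,j+1)$. Then $(a-b)y\le ax$ by (K3), and $x\le D_hV(i+1,2)$ by (K2). Using \eqref{eq:sandwich} in the first and last lines, we obtain
\begin{align*}
(a-b)D_hW(i,j)&\le(a-b)\big[f'(i)+ax+(\gamma-a)y\big]\\
&\le af'(i)+(a-b)ax+(\gamma-a)ax\\
&=a\big[f'(i)+(\gamma-b)x\big]\\
&\le aD_hQ_c(i,1)\le aD_hW(i,1).
\end{align*}

\noindent\textit{Step 4: Property (K4).}
If $b\le a$, this follows from (K1). Let $b>a$, and now put $x:=D_dV(j+1)$ and $y:=D_vV(i+1,j+1)$. Then $(b-a)y\le bx$ by (K4). From \eqref{eq:sandwich} and \eqref{eq:diag},
\begin{align*}
(b-a)D_vW(i,j)&\le(b-a)\big[bx+(\gamma-b)y\big]\\
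&\le(b-a)bx+(\gamma-b)bx\\
&=b(\gamma-a)x\le bD_dW(j).
\end{align*}
Hence $W\in\mathcal K$.
\end{IEEEproof}

To pass to the infinite horizon, we use two standard facts, both available in~\cite{sennott}. First, consider a discounted problem with countably many states, finitely many actions, and nonnegative costs. The iterates $T^n0$ increase to the optimal cost $V_\gamma$, which takes values in $[0,\infty]$ and satisfies $V_\gamma=TV_\gamma$. Every stationary policy attaining the minimum in this equation is optimal. Second, for nonnegative costs and every policy $\pi$,
\begin{equation}\label{eq:abel}
\limsup_{t\uparrow1}\,(1-t)J_t(\pi)\le J_1(\pi).
\end{equation}

\begin{lemma}\label{lem:bellman}
Under Assumption~\ref{ass:finite}, there are a nonnegative $V^\star\in\mathcal K$ and a constant $\zeta\ge0$ such that
\begin{equation}\label{eq:bellman}
\zeta+V^\star=TV^\star,
\end{equation}
and every stationary policy attaining the minimum is optimal. For $\gamma<1$, we have $\zeta=0$ and $V^\star=V_\gamma$. For $\gamma=1$, the constant $\zeta$ is the optimal average cost.
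\end{lemma}

\begin{IEEEproof}
\textit{Step 1: Bounds on relative values.}
Consider a discount factor $\gamma<1$ with $V_\gamma(1,1)<\infty$. By Lemma~\ref{lem:cone}, every $T^n0$ lies in $\mathcal K$, so $V_\gamma$ is nondecreasing. Put $v:=V_\gamma-V_\gamma(1,1)\ge0$ and $z:=(1-\gamma)V_\gamma(1,1)$. Then $z+v=Tv$ and $v(1,1)=0$. Checking both actions gives
\begin{align}
z+v(j,j)&\ge(\gamma-a)v(j+1,j+1),\label{eq:v1}\\
z+v(i,1)&\ge(\gamma-b)v(i+1,1).\label{eq:v2}
\end{align}
If $\lambda_s<1$, then \eqref{eq:v1} bounds each $v(i,i)$ by induction, and $v(i,j)\le v(i,i)$. If $\lambda_s=1$, then
\begin{equation}\label{eq:v3}
v(i,j)\le f(i)+c_s+v(i+1,1),
\end{equation}
so it suffices to bound each $v(i,1)$. For $\lambda_c<1$, this follows from \eqref{eq:v2}. For $\lambda_s=\lambda_c=1$, we have $z\ge\gamma v(2,1)$ and
\[
z+v(2,1)\ge\gamma\min\{v(3,1),v(2,2)\}.
\]
Together with \eqref{eq:v3} at $(2,2)$, these inequalities bound $v(2,2)$, and $v(i,1)\le f(i)+c_c+v(2,2)$.

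In every case, $v(i,j)$ has a finite bound. For each state, the bound is uniform when $z$ is bounded and $\gamma$ is bounded away from zero. In particular, $V_\gamma$ is finite and belongs to $\mathcal K$. This proves the discounted case.

\noindent\textit{Step 2: Average cost.}
By Assumption~\ref{ass:finite} and \eqref{eq:abel}, $(1-t)V_t(1,1)$ is bounded as $t\uparrow1$. Step~1 and a diagonal argument give $t_n\uparrow1$ such that
\[
(1-t_n)V_{t_n}(1,1)\to\zeta,\qquad V_{t_n}-V_{t_n}(1,1)\to V^\star
\]
pointwise. Then $0\le V^\star\in\mathcal K$. Each state has finitely many successors, so \eqref{eq:bellman} follows in the limit. Summing \eqref{eq:bellman} along a minimising policy gives $\E[\sum_{k<n}g_k]\le n\zeta+V^\star(S_0)$, so its average cost is at most $\zeta$. Conversely, \eqref{eq:abel} and $V_{t_n}(S_0)\ge V_{t_n}(1,1)$ show that every policy has average cost at least $\zeta$.
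\end{IEEEproof}

From now on, $(\zeta,V^\star)$ is a pair constructed in this proof, and $\Delta:=\Delta^{V^\star}$. Define
\[
\tau(j):=\sup\{i\ge j:\Delta(i,j)\le0\},
\]
with $\tau(j):=j-1$ if the set is empty. We also put $U(i):=V^\star(i,1)$ and $G(j):=V^\star(j,j)$. By \eqref{eq:delta} and (K1),
\begin{equation}\label{eq:deltadiag}
\Delta(j,j)=-c-a\big[G(j+1)-U(j+1)\big]\le-c.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $f\ge0$ be nondecreasing, $\lambda_s,\lambda_c\in(0,1]$, $c_s,c_c\ge0$, and $\gamma\in(0,1]$. Under Assumption~\ref{ass:finite}, the policy
\[
\pi^\star(i,j)=
\begin{cases}
\sense, & i\le\tau(j),\\
\comm, & i>\tau(j),
\end{cases}
\]
is optimal, and $\tau:\mathbb N\to\{0,1,\ldots,+\infty\}$ is nondecreasing. If $c_c\ge c_s$, then $\tau(j)\ge j$ for all $j$.
\end{theorem}

\begin{IEEEproof}
\textit{Step 1: Optimality.}
By Lemmas~\ref{lem:cone} and~\ref{lem:bellman}, $\Delta$ is nondecreasing in $i$. Hence $\Delta(i,j)\le0$ exactly when $i\le\tau(j)$, and $\pi^\star$ attains the minimum in \eqref{eq:bellman}.

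\noindent\textit{Step 2: Monotonicity.}
If $\tau(j)\le j$, then $\tau(j+1)\ge j\ge\tau(j)$ by definition. Otherwise, every integer $i$ with $j+1\le i\le\tau(j)$ satisfies $\Delta(i,j+1)\le\Delta(i,j)\le0$, so again $\tau(j+1)\ge\tau(j)$. The last claim follows from \eqref{eq:deltadiag}.
\end{IEEEproof}

\begin{remark}
The cone $\mathcal K$ does not involve $f$, $c_s$, or $c_c$. Backward induction with Lemma~\ref{lem:cone} therefore gives a nondecreasing switching curve at each stage of a finite-horizon problem with time-varying nondecreasing penalties and costs. It also allows success probabilities $\chi_k\lambda_s$ and $\chi_k\lambda_c$, where the common factor $\chi_k\in(0,1]$ is an observed, exogenous, finite-state Markov chain. Indeed, their ratio is fixed, and averaging over $\chi_{k+1}$ preserves $\mathcal K$. The curve then depends on $k$ and $\chi_k$.
\end{remark}

\subsection{Location of the Switching Curve}
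We say that $f$ has a \emph{subcritical envelope} $w$ if $w:\mathbb N\to[1,\infty)$ is nondecreasing, $f=O(w)$, and
\begin{equation}\label{eq:subcritical}
\frac{w(i+1)}{w(i)}\to\rho\in[1,\infty),\quad q:=\gamma\rho(1-\lambda_{\min})<1.
\end{equation}
In that case, there are $\bar\rho>\rho$ and $C<\infty$ such that $\gamma\bar\rho(1-\lambda_{\min})<1$ and
\begin{equation}\label{eq:dom}
w(i+k)\le C\bar\rho^{\,k}w(i),\qquad i\ge1,\ k\ge0.
\end{equation}

\begin{lemma}\label{lem:growth}
If $f$ has a subcritical envelope $w$, then Assumption~\ref{ass:finite} holds, and $V^\star(i,j)=O(w(i))$ uniformly in $j$.
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: A cyclic policy.}
Sense until success, and then communicate until success. This cycle lasts $N_s+N_c$ slots, where $N_s$ and $N_c$ are independent geometric variables with parameters $\lambda_s$ and $\lambda_c$. It ends at $(N_c+1,N_c+1)$. For $k\ge1$,
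\[
\Pr(N_s+N_c>k)\le(k+1)(1-\lambda_{\min})^{k-1}.
\]
By \eqref{eq:dom}, a cycle started at $(i,j)$ therefore has expected $\gamma$-discounted cost at most $C_1w(i)$ for some $C_1<\infty$. Moreover, $C_2:=C_1\E[\gamma^{N_c}w(N_c+1)]$ is finite.

Repeat the cycle forever. For $n\ge1$, cycle $n+1$ contributes at most $\gamma^{n-1}C_2$ in expectation. For $\gamma<1$, this gives $V^\star(i,j)\le C_1w(i)+C_2/(1-\gamma)$. For $\gamma=1$, it gives an average cost of at most $C_2$.

\noindent\textit{Step 2: Growth for $\gamma=1$.}
Let $v:=V_{t_n}-V_{t_n}(1,1)$ and $m:=\E[v(N_c+1,N_c+1)]$. The discounted case shows that $m<\infty$. Running one cycle and then continuing optimally gives $v(i,j)\le C_1w(i)+m$, where $C_1$ and $C_2$ are now the constants for $\gamma=1$. Separating the event $N_c=1$, we get
\[
m\le\lambda_cv(2,2)+C_2+(1-\lambda_c)m.
\]
Thus $m\le v(2,2)+C_2/\lambda_c$. Letting $n\to\infty$ gives $V^\star(i,j)\le C_1w(i)+V^\star(2,2)+C_2/\lambda_c$.
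\end{IEEEproof}

Given a subcritical envelope, we compare $V^\star$ with the value of sensing until the first success and acting optimally afterwards. This value does not depend on $j$, and equals
\begin{equation}\label{eq:P}
P(i):=\sum_{k\ge0}(\gamma-a)^k\big[f(i+k)+c_s-\zeta+aU(i+k+1)\big].
\end{equation}
Define $R(i,j):=P(i)-V^\star(i,j)$ and
\begin{equation}\label{eq:A}
A(i,j):=-c+aU(i+1)+(b-a)P(i+1)-bG(j+1).
\end{equation}
The function $A$ is the gain from making one communication attempt before such a run of sensing. It is the sum of a function of $i$ and a function of $j$.

\begin{lemma}\label{lem:reduction}
Suppose that $f$ has a subcritical envelope $w$. Then $0\le R(i,j)=O(w(i))$ and, with $R_1:=R(i+1,j+1)$,
\begin{align}
\Delta(i,j)&=A(i,j)+(a-b)R_1,\label{eq:DA}\\
R(i,j)&=\max\{(\gamma-a)R_1,\ A(i,j)+(\gamma-b)R_1\},\label{eq:Rmax}\\
R(i,j)&=\sum_{k\ge0}(\gamma-a)^k\Delta^+(i+k,j+k).\label{eq:Rsum}
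\end{align}
The sequence $R(j,j)=P(j)-G(j)$ is bounded. Finally,
\begin{align}
U(i)&=\sum_{k\ge0}(\gamma-b)^k\big[f(i+k)+c_c-\zeta+bG(k+2)\big]\notag\\
&\qquad-e(i),\label{eq:U}\\
e(i)&:=\sum_{k\ge0}(\gamma-b)^k\Delta^-(i+k,k+1),\label{eq:e}
\end{align}
where $e$ is nonnegative and nonincreasing.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:growth} and \eqref{eq:dom}, all these series converge absolutely, $|R(i,j)|=O(w(i))$, and the remainders in the iterations below tend to zero.

Identity \eqref{eq:DA} follows from \eqref{eq:delta} and \eqref{eq:A}. From \eqref{eq:P},
\begin{equation}\label{eq:Prec}
\zeta+P(i)=f(i)+c_s+aU(i+1)+(\gamma-a)P(i+1).
\end{equation}
Subtracting $\zeta+V^\star=Q_s^{V^\star}-\Delta^+$ gives $R(i,j)=(\gamma-a)R_1+\Delta^+(i,j)$. With \eqref{eq:DA}, this is \eqref{eq:Rmax}. Iterating it gives \eqref{eq:Rsum}, and hence $R\ge0$. By \eqref{eq:deltadiag} and \eqref{eq:Rsum}, $R(j,j)\le c^-/(1-\gamma+a)$.

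Iterating $\zeta+V^\star=Q_c^{V^\star}-\Delta^-$ along the states $(i+k,k+1)$ gives \eqref{eq:U}. The sequence $e$ is nonincreasing because $\Delta$ is nondecreasing in $i$.
\end{IEEEproof}

For $\rho$ as in \eqref{eq:subcritical}, define the positive constants
\[
h:=\frac1{1-\rho(\gamma-b)},\qquad \nu:=1-\rho(\gamma-a),\qquad \ell:=\frac\sigma\nu,
\]
where $\sigma=1+\rho ah>1$ is the constant in \eqref{eq:sigma}. Since $\nu+\rho(b-a)=1/h$, they satisfy
\begin{equation}\label{eq:ident}
ah+(b-a)\ell=\frac b\nu,\qquad 1+\rho(a-b)h=\nu h.
\end{equation}
For $x\in\mathbb R$, we also use the map
\[
\varphi_x(r):=\max\{\rho(\gamma-a)r,\ x+\rho(\gamma-b)r\}.
\]
It is nondecreasing and $q$-Lipschitz, and its unique fixed point is $hx^+$.

\begin{theorem}\label{thm:ratio}
Let $f$ be nondecreasing and unbounded, with $f(i+1)/f(i)\to\rho<\infty$ and $\gamma\rho(1-\lambda_{\min})<1$. For every $\varepsilon\in(0,1)$, there is $j_0$ such that, for all $i\ge j\ge j_0$,
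\begin{align*}
f(i)\ge(\sigma+\varepsilon)f(j)&\ \Longrightarrow\ \pi^\star(i,j)=\comm,\\
f(i)\le(\sigma-\varepsilon)f(j)&\ \Longrightarrow\ \pi^\star(i,j)=\sense.
\end{align*}
In particular, every $\tau(j)$ is finite, and the following hold.
\begin{enumerate}
\item If $\rho=1$, then $f(\tau(j))/f(j)\to\sigma$. For $f(i)=i^p$ with $p>0$, this means $\tau(j)/j\to\sigma^{1/p}$.
\item If $\rho>1$ and $\log_\rho\sigma$ is not an integer, then $\tau(j)=j+\lfloor\log_\rho\sigma\rfloor$ for all sufficiently large $j$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The function $w=1+f$ is a subcritical envelope. Limits inside series below are justified by \eqref{eq:dom} and dominated convergence.

\noindent\textit{Step 1: Growth of $U$, $P$, and $G$.}
From \eqref{eq:U} and $e\ge0$, we have $\limsup U(i)/f(i)\le h$. By (K1) and $V^\star\ge0$, both action values at $(i,1)$ are at least $f(i)+(\gamma-b)U(i+1)$. Iteration gives
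\[
U(i)\ge\sum_{k\ge0}(\gamma-b)^k\big[f(i+k)-\zeta\big].
\]
Hence $U(i)/f(i)\to h$. Then \eqref{eq:P} gives $P(i)/f(i)\to(1+\rho ah)/\nu=\ell$. Since $P-G$ is bounded, $G(i)/f(i)\to\ell$ as well.

\noindent\textit{Step 2: The scaled difference function.}
Take states $(i_n,j_n)$ with $j_n\to\infty$ and $f(j_n)/f(i_n)\to y\in[0,1]$. By Step~1, \eqref{eq:A}, and \eqref{eq:ident}, for each fixed $k\ge0$,
\[
\frac{A(i_n+k,j_n+k)}{f(i_n+k)}\to x:=\frac{\rho b}{\nu}(1-\sigma y).
\]
Pass to a subsequence along which $R(i_n+k,j_n+k)/f(i_n+k)$ has a limit $r_k$ for every $k$. By Lemma~\ref{lem:reduction}, the sequence $(r_k)$ is bounded and satisfies $r_k=\varphi_x(r_{k+1})$. Thus $|r_k-hx^+|\le q|r_{k+1}-hx^+|$ for all $k$, which forces $r_k=hx^+$. By \eqref{eq:DA} and \eqref{eq:ident},
\[
\frac{\Delta(i_n,j_n)}{f(i_n)}\to x+\rho(a-b)hx^+=
\begin{cases}
\nu hx, & x>0,\\
x, & x\le0.
\end{cases}
\]
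This limit has the sign of $1-\sigma y$.

\noindent\textit{Step 3: Conclusion.}
If the first implication failed for arbitrarily large $j$, we could choose such a sequence with $y<1/\sigma$ and $\Delta(i_n,j_n)\le0$. If the second failed, we could choose one with $y>1/\sigma$ and $\Delta(i_n,j_n)>0$. Both contradict Step~2.

Since $f$ is unbounded and $\sigma>1$, we have $j\le\tau(j)<\infty$ for large $j$. By monotonicity, $\tau$ is finite everywhere. For large $j$, the two implications give
\[
f(\tau(j))<(\sigma+\varepsilon)f(j),\quad f(\tau(j)+1)>(\sigma-\varepsilon)f(j),
\]
which proves 1). For 2), put $m:=\lfloor\log_\rho\sigma\rfloor$, so that $\rho^m<\sigma<\rho^{m+1}$. Then apply the implications, with small $\varepsilon$, at $i=j+m$ and $i=j+m+1$.
\end{IEEEproof}

\begin{remark}
Apart from the case of equality, the bound on $\rho$ is necessary. Under any policy, $\alpha^s_k\ge k+1$ with probability at least $(1-\lambda_{\min})^k$, because this happens whenever the less reliable operation has no success in the first $k$ slots. If $\gamma\rho(1-\lambda_{\min})>1$, then $\gamma^k\E[g_k]\to\infty$, and every policy has infinite cost.
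\end{remark}

\subsection{Concave and Linear Penalties}
A concave penalty has the subcritical envelope $w(i)=i$, so we take $\rho=1$ from here on. For such penalties, $A$ determines the optimal action at every state.

\begin{lemma}\label{lem:concave}
If $f$ is concave, then $\Delta(i,j)>0$ if and only if $A(i,j)>0$, and $\Delta^-=A^-$. Moreover, $U$ is concave, and $\tau(j+1)\ge\tau(j)+1$ for all $j$.
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: $A$ is nonincreasing along diagonals.}
A minimum of concave sequences is concave. So $T$ preserves concavity in $i$, as observed for the linear penalty in~\cite{zanni}. This property passes to the limits in Lemma~\ref{lem:bellman}. Hence $U$ is concave, and so is $P$, by \eqref{eq:P}.

By \eqref{eq:Rsum}, $R(i,1)$ is nondecreasing in $i$, that is, $U'\le P'$. By (K1) and (K2), $G'(j)\ge D_hV^\star(j,j)\ge U'(j)$. So $\Delta(j,j)$ is nonincreasing, by \eqref{eq:deltadiag}. By \eqref{eq:Rsum}, $R(j,j)$ is then nonincreasing, that is, $P'\le G'$. Therefore
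\begin{align*}
&A(i+1,j+1)-A(i,j)\\
&\quad=aU'(i+1)+(b-a)P'(i+1)-bG'(j+1)\\
&\quad\le b\big[P'(i+1)-P'(j+1)\big]\le0.
\end{align*}

\noindent\textit{Step 2: The signs agree.}
Put $x:=A(i,j)$ and $R_k:=R(i+k,j+k)$. By Step~1 and \eqref{eq:Rmax}, $R_k\le\varphi_x(R_{k+1})$ for all $k\ge0$. Thus
\[
(R_k-hx^+)^+\le q\,(R_{k+1}-hx^+)^+.
\]
Since $R_k$ grows at most linearly, we obtain $0\le R_1\le hx^+$. If $x\le0$, then \eqref{eq:DA} gives $\Delta(i,j)=x$. If $x>0$, then \eqref{eq:DA} and \eqref{eq:ident} show that $\Delta(i,j)$ lies between the positive numbers $x$ and $\nu hx$.

Finally, Step~1 now shows that $\Delta(i,j)\le0$ implies $\Delta(i+1,j+1)\le0$. This gives $\tau(j+1)\ge\tau(j)+1$ when $\tau(j)\ge j$. When $\tau(j)=j-1$, the inequality holds by definition.
\end{IEEEproof}

For the linear penalty, define
\begin{align*}
\kappa&:=\frac\nu b=\frac{1-\gamma+\gamma\lambda_s}{\gamma\lambda_c},\qquad
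\theta:=\big[\gamma(1-\lambda_c)\big]^{1/(\sigma-1)},\\
M&:=\max\{a,b\}\,h\,(\kappa c+ah^2).
\end{align*}
Note that $0\le\theta<1$.

\begin{theorem}\label{thm:linear}
Let $f(i)=i$, $\lambda_s,\lambda_c\in(0,1]$, and $\gamma\in(0,1]$, so that $\sigma=1+\gamma\lambda_s/(1-\gamma+\gamma\lambda_c)$.
\begin{enumerate}
\item If $c_c\ge c_s$, then, for every $j\ge1$,
\[
\lfloor\sigma j+\kappa c-M\rfloor\le\tau(j)\le\lfloor\sigma j+\kappa c\rfloor.
\]
\item For arbitrary $c_s,c_c\ge0$, there are constants $\beta$ and $C$ such that, for all sufficiently large $j$,
\[
\lfloor\sigma j+\beta-C\theta^j\rfloor\le\tau(j)\le\lfloor\sigma j+\beta+C\theta^j\rfloor.
\]
If $\lambda_c<1$ and $\sigma$ is rational, then $\tau(j)=\lceil\sigma j+\beta\rceil-1$ for all sufficiently large $j$.
\item Under the average criterion, with optimal cost $\zeta$,
\[
\sigma=1+\frac{\lambda_s}{\lambda_c},\qquad
\beta=\frac{\lambda_s}{\lambda_c}\Big(c_c+\frac1{\lambda_s}+\frac1{\lambda_c}-\zeta\Big).
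\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\textit{Step 1: Decomposition of $A$.}
By \eqref{eq:U} and \eqref{eq:P}, there are constants $u_0$ and $p_0$ such that
\begin{equation}\label{eq:affine}
U(i)=hi+u_0-e(i),\qquad P(i)=\ell i+p_0-\bar e(i),
\end{equation}
where
\[
\bar e(i):=\sum_{k\ge0}a(\gamma-a)^ke(i+k+1).
\]
The weights in this sum add up to $a/\nu\le1$. The sequence $e$ is nonnegative and nonincreasing, and it is convex because $U$ is concave. Hence both $\bar e$ and $d:=e-\bar e$ are nonnegative and nonincreasing. For $d$, this follows from
\[
d(i)=\Big(1-\frac a\nu\Big)e(i)+\sum_{k\ge0}a(\gamma-a)^k\big[e(i)-e(i+k+1)\big].
\]
Substitute \eqref{eq:affine} and $G(j)=P(j)-R(j,j)$ into \eqref{eq:A}. By \eqref{eq:ident},
\begin{equation}\label{eq:Aline}
\kappa A(i,j)=i-\sigma j-\beta+\kappa\,\xi(i,j),
\end{equation}
where
\begin{align}
\beta&:=\kappa\big[c+a(\ell+p_0-h-u_0)\big]\notag\\
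&\phantom{:}=\kappa\big[c+aR(1,1)-ad(1)\big],\label{eq:beta}\\
\xi(i,j)&:=b\big[\bar e(j+1)-\bar e(i+1)\big]-ad(i+1)\notag\\
&\qquad+bR(j+1,j+1).\notag
\end{align}
By Lemma~\ref{lem:concave}, $\pi^\star$ communicates exactly when \eqref{eq:Aline} is positive.

\noindent\textit{Step 2: The explicit strip.}
Let $c\ge0$. Then $R(j,j)=0$ for all $j$, by \eqref{eq:deltadiag} and \eqref{eq:Rsum}. So $\kappa A(i,j)-(i-\sigma j-\kappa c)$ equals
\[
\kappa a\big[d(1)-d(i+1)\big]+\kappa b\big[\bar e(j+1)-\bar e(i+1)\big].
\]
This quantity lies between $0$ and $\kappa\max\{a,b\}e(1)$, since $d(1)+\bar e(1)=e(1)$.

It remains to bound $e(1)$. We have $G=P$ and $G(1)=U(1)$, and $\ell-h=[1-(1-\gamma)h]/\nu=h/\kappa$. Hence \eqref{eq:affine} gives
\begin{align*}
G(m)-U(m)&=(\ell-h)(m-1)+d(m)-d(1)\\
&\le h(m-1)/\kappa.
\end{align*}
By \eqref{eq:deltadiag} and \eqref{eq:e},
\[
\kappa e(1)\le\sum_{k\ge0}(\gamma-b)^k\big[\kappa c+ah(k+1)\big]=h(\kappa c+ah^2).
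\]
Thus $0\le\kappa A(i,j)-(i-\sigma j-\kappa c)\le M$. Together with $\tau(j)\ge j$, this proves 1).

\noindent\textit{Step 3: Exponential convergence.}
Let $c$ be arbitrary. The function $\xi$ is bounded, so $|\kappa A(i,j)-i+\sigma j|\le C_0$ for some $C_0$. Since $\sigma>1$, we have $\Delta(j,j)\le0$ for large $j$, and then $R(j,j)=0$ by \eqref{eq:Rsum}. Since $\Delta^-=A^-$,
\[
(y-C_0)^+\le\kappa\Delta^-(i+k,k+1)\le(y+C_0)^+,
\]
where $y:=(\sigma-1)k-i+\sigma$.

If $\lambda_c=1$, only the term $k=0$ appears in \eqref{eq:e}, so $e(i)=0$ for large $i$. If $\lambda_c<1$, the two bounds vanish up to an index $k=i/(\sigma-1)+O(1)$ and grow with slope $\sigma-1$ afterwards. Summing them against $(\gamma-b)^k$ gives constants $C_3,C_4>0$ with
\begin{equation}\label{eq:eorder}
C_3\theta^i\le e(i)\le C_4\theta^i
\end{equation}
for large $i$. In either case, $|\xi(i,j)|\le(a+b)e(j+1)$ for large $j$ and all $i\ge j$. The inequalities in 2) follow from \eqref{eq:Aline}.

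\noindent\textit{Step 4: Rational slope.}
Let $\lambda_c<1$, and let $\sigma$ be rational. Then $\sigma j+\beta$ has finitely many possible fractional parts. So Step~3 proves the formula for all large $j$ for which $\sigma j+\beta$ is not an integer. If $i:=\sigma j+\beta$ is an integer and $j$ is large, Step~3 gives $\tau(j)\ge i-1$. Also,
\[
A(i,j)=\xi(i,j)\ge ab\,e(j+2)-(a+b)e(i+1)>0,
\]
by \eqref{eq:eorder} and $i-j\to\infty$. Hence $\tau(j)=i-1$.

\noindent\textit{Step 5: Average cost.}
For $\gamma=1$, we have $\kappa=\lambda_s/\lambda_c$ and $\ell=1/\lambda_s+1/\lambda_c$. Substitute \eqref{eq:affine} into \eqref{eq:Prec}. The terms in $e$ and $\bar e$ cancel, and the constant terms give $a(\ell+p_0-h-u_0)=c_s+\ell-\zeta$. Now 3) follows from \eqref{eq:beta}.
\end{IEEEproof}

\section{Numerical Analysis}\label{sec:numerical}
The values in this section are obtained by direct calculation on the untruncated state space. No simulation is used.

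\subsubsection{Baseline Parameters}
The experiment in~\cite{sab} has $f(i)=i$, $\gamma=0.95$, $\lambda_s=0.30$, $\lambda_c=0.35$, $c_s=0.10$, and $c_c=0.20$. These give $\sigma=89/51$, $\kappa c\approx0.101$, and $M\approx1.781$. Since $M<2$, Theorem~\ref{thm:linear} leaves at most three candidates for each $\tau(j)$. Table~\ref{tab:bounds} lists some of the bounds, combined with $\tau(j)\ge j$. The same theorem shows that $\tau(j+51)=\tau(j)+89$ for all sufficiently large $j$.

\begin{table}[t]
\centering
\caption{Bounds on $\tau(j)$ for the baseline parameters of~\cite{sab}.}
\label{tab:bounds}
\begin{tabular}{lrrrrrrr}
\toprule
$j$ & 1 & 2 & 5 & 10 & 20 & 50 & 100\\
\midrule
Lower bound & 1 & 2 & 7 & 15 & 33 & 85 & 172\\
Upper bound & 1 & 3 & 8 & 17 & 35 & 87 & 174\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Reliable Communication}
Let $f(i)=i$, $\lambda_c=1$, and $c_c=c_s$. Then $h=1$ and $\sigma=1+a\le2$. Step~2 of the proof of Theorem~\ref{thm:linear} gives $A(i,1)\ge0$ for $i\ge2$. So $e(i)=0$ for $i\ge2$, and $\bar e$ and $\xi$ vanish. Equations \eqref{eq:Aline} and \eqref{eq:beta} reduce to $\kappa e(1)=-\kappa A(1,1)=a+\beta$ and $\beta=-a\kappa e(1)$. Solving for $\beta$ gives the whole curve:
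\[
\tau(j)=\Big\lfloor(1+\gamma\lambda_s)j-\frac{(\gamma\lambda_s)^2}{1+\gamma\lambda_s}\Big\rfloor,\qquad j\ge1.
\]

\subsubsection{An Unstable Process}
A scalar Gauss--Markov process with gain $1.1$ and unit noise variance has $i$-step prediction error variance $f(i)=(1.21^i-1)/0.21$. Consider the average criterion with $\lambda_s=0.9$ and $\lambda_c=0.4$. Then $q=0.726$ and $\sigma\approx4.97$, which lies between $1.21^8$ and $1.21^9$. By Theorem~\ref{thm:ratio}, $\tau(j)=j+8$ for all sufficiently large $j$, whatever the action costs. Exchanging the two reliabilities gives $\sigma\approx1.55$, and eventually $\tau(j)=j+2$.

\subsubsection{A Soft Deadline}
Let $f(i)=12(i-3)^+$, $\gamma=1/2$, $\lambda_s=\lambda_c=1$, $c_s=0$, and $c_c=1$. From $(2,1)$ or $(2,2)$, alternating sensing and communication costs $2/3$, while communicating first costs at least $1$. From $(3,2)$, sensing first costs at least $6$, while communicating and then alternating costs at most $3+2=5$. Thus $\tau(1)=\tau(2)=2$. The strict increase in Lemma~\ref{lem:concave} therefore does not extend to all nondecreasing penalties.

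In the same example, $G(3)\ge6$ and $G(2)\le2/3$. For large $i$, communication is optimal at both $(i,1)$ and $(i,2)$, so
\[
D_vV^\star(i,1)=\tfrac12\big[G(3)-G(2)\big]\ge\tfrac83>D_dV^\star(1).
\]
Hence the marginal dominance inequality $D_vV^\star(i,j)\le D_dV^\star(j)$, used in~\cite{sab} for the linear penalty, fails for this convex penalty, although $\lambda_c\ge\lambda_s$ and $c_c\ge c_s$.

\section{Conclusions}\label{sec:conclusion}
In the two-mode ISAC model, a monotone switching curve is optimal for every nonnegative nondecreasing age penalty that admits a finite cost. This holds for discounted and average costs, without any ordering of the reliabilities or the action costs. For unbounded penalties whose growth ratio has a subcritical limit, the curve is asymptotically described by $f(i)=\sigma f(j)$. For the linear penalty, it follows a straight line up to rounding and an exponentially small error. We have not obtained the intercept of this line in closed form for general parameters. The critical case $\gamma\rho(1-\lambda_{\min})=1$ of Theorem~\ref{thm:ratio} and the extension to the three-mode model of~\cite{zanni} also remain open.

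\end{document}
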